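\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\simulation}{\textsc{Simulation}\xspace}
\newcommand{\btest}{\textsc{Birthday-Test}\xspace}
\newcommand{\second}{\textsc{Second-Look}\xspace}
\newcommand{\restart}{\textsc{Restart}\xspace}

\begin{document}

\title{The Price of Random Order for Memory-Bounded Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
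\maketitle

\begin{abstract}
In the random-order model of online learning, an adversary fixes a multiset of loss vectors and the learner receives them shuffled. The model is commonly regarded as no harder than the i.i.d.\ one, because a learner can resample its own past and so simulate a stochastic input. This simulation stores the past. We ask whether the two models remain equivalent when memory is limited.

We prove that they do not. There is a full-feedback problem with $k$ actions on which $O(\log k)$ bits of memory give $\tO(\sqrt T)$ regret on every i.i.d.\ input, while sublinear regret in random order requires $2^{\Omega(\sqrt{\log k})}$ bits. We then determine how large the gap can be. A black-box reduction, which preserves memory and allows arbitrary feedback, turns a high-probability i.i.d.\ rate $T^\alpha$ with $S$ bits into a random-order rate $T^\alpha\min\{S,\sqrt T\}^{1-\alpha}$. The resulting exponent $(1+\alpha)/2$ is optimal for polynomial memory, and for improper learners the bound is optimal for every $S$. Finally, we show that an exponential gap in memory persists on streams of $O(\log T)$-bit records, for a planted search problem. All lower bounds are unconditional.
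\end{abstract}

\section{Introduction}

Shuffling a data set and sampling it with replacement are the two usual ways of feeding it to a learning algorithm. The first gives the random-order model, in which an adversary chooses $T$ loss vectors and the learner sees a uniformly random permutation of them. The second is an instance of the stochastic (i.i.d.) model. In terms of worst-case regret, random order is never easier than the stochastic model. The basic question is whether it is ever harder.

Bernasconi, Celli, Colini Baldeschi, Fusco, Leonardi and Russo \cite{BCC25} began the systematic study of this question. They showed that a particular stochastic algorithm can fail in random order: their \btest waits for a repeated loss, which a permutation need never supply. They also gave a remedy. Their \simulation template trains the stochastic algorithm on resamples of the past, and it recovers the stochastic rates for delays, constraints and switching costs. They conclude that the two models typically have the same minimax regret, and they ask for black-box reductions under broader feedback.

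Both constructions rely on memory. \btest remembers the losses it has seen, and \simulation stores every past loss vector. Yet a common reason for learning online is that the data cannot be stored. For the unstructured experts problem, the two models are known to have the same memory--regret trade-off up to logarithmic factors \cite{SWXZ22}. To our knowledge, no general equivalence or separation was known for memory-bounded learners.

\subsection{Our Results}

We show that memory separates the two models, and we quantify the separation.

\paragraph{A Separation under Full Feedback} We construct a problem with $k$ actions on which $O(\log k)$ bits, the space needed to name an action, give regret $\tO(\sqrt T)$ against every distribution. In random order, every learner with fewer than $2^{\Omega(\sqrt{\log k})}$ bits has regret $\Omega(T)$ (Theorem~\ref{thm:sep}). The lower bound applies to all algorithms, and memory is its only cause: with unlimited memory the same problem has regret $\tO(\sqrt T)$ even in adversarial order.

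\paragraph{A Memory-Preserving Reduction} Suppose that an algorithm with $S$ bits reads $n\le T/2$ items from a population of size $T$. We prove that every event $\cE$ determined by its final state satisfies
\[
\Pb_{\text{without replacement}}[\cE]^3\le \big(2^S(T+1)\big)^{n/T}\cdot\Pb_{\text{with replacement}}[\cE]
\]
(Theorem~\ref{thm:compare}). As a consequence, any stochastic learner with a high-probability guarantee works in random order if it is restarted about $\min\{S,\sqrt T\}$ times (Theorem~\ref{thm:restart}). The reduction is black-box, stores no data, and applies to any feedback model.

\paragraph{The Price of Random Order} The two results match (Corollary~\ref{cor:price}). For polynomial memory and $\alpha\in[1/2,1)$, an i.i.d.\ regret exponent $\alpha$ becomes exactly $(1+\alpha)/2$ in the worst case. In particular, $\sqrt T$ becomes $T^{3/4}$. If the learner may also play actions outside the benchmark class, the worst-case rate is $T^\alpha\min\{S,\sqrt T\}^{1-\alpha}$ for every $S$, up to logarithmic factors.

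\paragraph{Short Records} In Theorem~\ref{thm:sep}, as usual in memory-bounded prediction with experts, a single loss vector does not fit in memory. When items are short, one might expect repetitions to be useless, since an algorithm could store any item it wants to see again. This is false. We give a planted search problem on $T$ records of $O(\log T)$ bits each that can be solved with $O(\log T)$ bits from $\varepsilon T$ samples with replacement, for any constant $\varepsilon>0$. A random-order pass over \emph{all} the records needs $T^{\Omega(1)}$ bits (Theorem~\ref{thm:short}).

\paragraph{Discussion} The equivalence between the two models holds for learners with polylogarithmic memory, whatever the feedback. For larger memory it can fail, so no small-space substitute for \simulation works in general. A designer who controls access to the data can do strictly better by sampling with replacement than by shuffling. Our hard problems are built for this purpose, and we do not claim that such gaps occur in the standard ones.

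\subsection{Our Techniques}

\paragraph{Using the Birthday Paradox to Learn} In our problem, the best action is found by looking at an item, consulting a second item, and then looking at the first one again. An i.i.d.\ input over $N$ items offers a second look after about $\sqrt N$ rounds, while a permutation offers none. The difficulty is that the stochastic learner must handle every distribution, including mixtures of hard instances, in which nothing repeats. We let each action specify the $N$ addresses that it tolerates. A distribution on which the action is good must then repeat addresses.

\paragraph{\restart} We condition sampling without replacement on a failure of the algorithm, and imitate the conditioned process by one that sees only the current state. A small state says little about which items are used up. The imitation is therefore close to i.i.d.\ sampling in relative entropy, so the failure cannot be too unlikely with replacement.

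\paragraph{Hiding Which Record Matters} For short records, a walk in a hidden graph adds up the weights of many edges. The sum names one corrupted edge of the walk, but only long after that edge has been forgotten. For the lower bound we show that, for a long time, corrupting an edge has no effect on the run. The algorithm must then prepare for all candidate edges with the same memory, and a counting argument shows that it can prepare for only a few.

\subsection{Further Related Work}

\paragraph{Random Order and Memory in Online Learning} Random-order regret is studied in \cite{GKL20,SKM21,DY23,SY26}. Memory--regret trade-offs for the unstructured experts problem appear in \cite{SWXZ22,PR23,BGW26}.

\paragraph{Sampling with and without Replacement} Classical comparisons need few samples or a small alphabet \cite{DF80,CKR09}, and recent ones use noise \cite{HN24}. Closest to Theorem~\ref{thm:compare} is the \emph{streaming switching lemma} of cryptography \cite{JT19,Din20,SOS20}. It says that $S$ bits cannot distinguish the two sampling schemes when $nS\ll T$. The threshold $T/S$ is due to these works, and our entropy estimate is in the spirit of \cite{SOS20}. Their bounds are additive. Ours preserves small failure probabilities, which is what a black-box regret bound needs, and it remains informative when $nS\gg T$.

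\paragraph{Random-Order Streams} Streaming in random order and streaming from i.i.d.\ samples are both well studied \cite{GM09,CMVW16}, and particular algorithms have been carried from the second model to the first \cite{KMNT20}. Separations between random and adversarial order are known; see \cite{Vor26}. Our constructions use the index problem \cite{Abl96}, pointer chasing \cite{NW93}, and edge labels derived from hidden vertex values \cite{KKS15,CKKP22}. The counting argument of Section~\ref{sec:short} adapts the predictor arguments used for pebbling in the random oracle model \cite{DNW05,AS15}.

\section{Model}

A \emph{problem} consists of a finite set of items, $k$ actions, and a loss $\ell(a,z)\in[0,1]$ for each action $a$ and item $z$. In round $t$ the learner plays $a_t$, an item $z_t$ arrives, and the learner observes a fixed function of $(a_t,z_t)$. Under \emph{full feedback} it observes $z_t$. As in \cite{BCC25}, the regret is
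\[
\max_{a\in[k]}\E\Big[\sum_{t=1}^T \ell(a_t,z_t)-\ell(a,z_t)\Big].
\]
In the stochastic model, the items are i.i.d.\ from an arbitrary distribution $\cD$. In the random-order model, they are a uniform permutation of an arbitrary multiset of $T$ items. The regret of a learner in a model is its worst case over that model's inputs. Where we say so, the learner may also play \emph{auxiliary} actions that are excluded from the maximum. Such a learner is \emph{improper}.

\paragraph{Memory} An \emph{$S$-bit learner} keeps a state $M_t\in\{0,1\}^S$ between rounds. Its action $a_t$ is a function of $M_{t-1}$, and $M_t$ is a function of $M_{t-1}$ and the feedback of round $t$. These functions are arbitrary, and may depend on $t$, on the horizon and on a random seed, at no cost. Streaming algorithms are defined in the same way, with an output that is a function of the final state. In lower bounds against a distribution of inputs we may fix the seed.

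\paragraph{Stochastic Guarantees} For $R\ge0$, a learner is \emph{$(n,R,\delta)$-reliable} if, for every $\cD$, every $a\in[k]$ and every $t\le n$,
\[
\Pb\Big[\sum_{s=1}^t \ell(a_s,z_s)-\ell(a,z_s)>R\Big]\le\delta .
\]
Its stochastic regret at horizon $n$ is then at most $R+n\delta$. The notation $\tO$ hides polylogarithmic factors in $T$, and entropies are in nats.

\section{A Memory Separation between Stochastic and Random Order Models}
\label{sec:sep}

Fix integers $q\ge N\ge2$, and call the elements of $\Sigma=[16q]$ \emph{passwords}. A \emph{secret} is a triple $\theta=(\sigma,u,v)$ with $\sigma\in\Sigma$ and $u,v\in(\Z_q^2)^N$. It assigns to each \emph{slot} $s\in[N]$ the pair $(x_s,y_s)=u_s+v_s$. The \emph{lock-and-key problem} has items of four types.
\begin{center}
\begin{tabular}{lll}
Type & Content & Consistent with $\theta$ if\\ \hline
lock & $s\in[N]$, $x\in\Z_q$, $F:\Z_q\to\Sigma$ & $x=x_s$ and $F(y_s)=\sigma$\\
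key & $G_1,\dots,G_N:\Z_q\to\Z_q$ & $G_s(x_s)=y_s$ for all $s$\\
left share & $H:\Sigma\to(\Z_q^2)^N$ & $H(\sigma)=u$\\
right share & $H':\Sigma\to(\Z_q^2)^N$ & $H'(\sigma)=v$
\end{tabular}
\end{center}
The actions are the secrets and one \emph{skip} for each type, so $k=16q^{4N+1}+4$. A secret has loss $1/64$ on consistent items and $1$ on the others. A skip has loss $1/8$ on items of its type and $0$ on the others. Feedback is full. Distinct items have distinct loss vectors, so observing the item is the same as observing the loss vector.

In the improper variant, each password is also an auxiliary action. It has loss $1/8$ on locks whose table $F$ does not contain it, and $0$ on all other items. A secret or a password \emph{fails} on an item if it suffers the larger of its two losses.

Four items of different types that are consistent with $\theta$ determine it:
\begin{equation}\label{eq:decode}
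\sigma=F(G_s(x)),\qquad u=H(\sigma),\qquad v=H'(\sigma).
\end{equation}
A learner that stores items can apply this formula whatever the order.

\begin{lemma}\label{lem:unbounded}
With unlimited memory, the lock-and-key problem has regret $O(\sqrt{T\log T})$ on every fixed sequence of items.
\end{lemma}
\begin{proof}
Run exponential weights over $O(T^4)$ strategies. Four of them always play one skip. Each of the others is given by a skip and four rounds. It plays the skip until those rounds have passed, and then plays the secret that \eqref{eq:decode} yields from their items, provided their types are distinct. The regret to the best strategy is $O(\sqrt{T\log T})$.

Fix a secret $\theta$. Before the first consistent item of type $j$, skip $j$ does at least as well as $\theta$ in every round. If some type has no consistent item, we are done. Otherwise, take the first consistent item of each type, and the skip of the type that comes last. This strategy loses at most $1/8$ more than $\theta$ in total.
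\end{proof}

\subsection{Stochastic Inputs}

Formula \eqref{eq:decode} uses the lock twice, first for $(s,x)$ and then for $F$. The algorithm \second does not store the lock, and waits for its slot to come back. To \emph{fetch} an item of a given type means to wait for the next one. Fix $n\ge2$ and $\delta\le1/2$, and let $\Lambda=\ln(n/\delta)$. To \emph{test} a candidate action, the algorithm watches $O(\Lambda)$ fresh items and accepts if the candidate fails on at most a $1/16$ fraction of them.

\begin{algorithm}[ht]
\caption{\second, with an integer parameter $1\le m\le\sqrt N$}
\begin{algorithmic}
\FOR{$O(\Lambda)$ attempts, each cut off after $O(\Lambda N/m)$ rounds, while playing any skip}
\STATE Empty the dictionary $y[\cdot]$
\STATE \textbf{Fill}, $m$ times: fetch a lock and keep its $(s,x)$; fetch a key; if $y[s]$ is undefined, set $y[s]\gets G_s(x)$
\STATE \textbf{Probe}, $\lceil N/m\rceil$ times: fetch a lock $(s,x,F)$; if $y[s]$ is defined, set $\sigma\gets F(y[s])$, fetch the two shares, and test the candidate $(\sigma,H(\sigma),H'(\sigma))$
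\ENDFOR
\STATE Run Follow-The-Leader on the four skips and the first accepted candidate, if there is one
\end{algorithmic}
\end{algorithm}

In the improper variant the shares are not fetched, and the candidate is the password $\sigma$.

\begin{lemma}\label{lem:iid}
\second is $(n,R,\delta)$-reliable with $R=O\big(\min\{n,\Lambda^2N/m\}+\sqrt{n\Lambda}\big)$. It uses $O(N\log q+\Lambda)$ bits. The improper variant has the same guarantee and uses $O(m\log q+\Lambda)$ bits.
\end{lemma}
\begin{proof}
The state holds the dictionary, two candidates and a constant number of counters, which gives the memory bounds. We show that, with probability at least $1-2\delta/3$, one of the final actions has expected loss at most that of every action in $[k]$. This suffices. The attempts cost at most their length, and by the Hoeffding and Azuma inequalities Follow-The-Leader then costs $O(\sqrt{n\Lambda})$ with probability at least $1-\delta/3$.

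If a skip is optimal, there is nothing to prove. Otherwise let $\theta$ be an optimal secret, and let $\iota$ be its failure probability under $\cD$. For each type $j$ we have
\[
\tfrac1{64}+\tfrac{63}{64}\iota<\tfrac18\,\cD(\text{type }j).
\]
So every type has probability more than $1/8$. Some type has probability at most $1/4$, so $\iota<1/63$. A fetch therefore takes at most $8$ rounds in expectation, and it returns an item consistent with $\theta$ with probability at least $6/7$.

\emph{Tests.} There are at most $n$ tests. With probability at least $1-\delta/3$, they accept all candidates with failure probability below $1/63$ and reject all those with failure probability at least $1/10$. In particular they accept $\theta$ and its password. If $\theta'\ne\theta$, then by \eqref{eq:decode} some type has no item consistent with both. So $\theta'$ fails with probability more than $1/8-1/63>1/10$, and it is rejected. An accepted password has expected loss at most $1/80$, which is less than that of $\theta$. It remains to show that some attempt tests $\theta$, or its password in the improper variant.

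\emph{Attempts.} Consider an attempt without its cutoff, and the law of a fetched lock. Call a slot \emph{good} if it has probability at least $1/(5N)$ and at least half of this probability is on locks consistent with $\theta$. The good slots have total probability at least $1-1/5-2/7>1/2$.

While the good slots in the dictionary have total probability below $1/4$, each filling step adds a new one with probability at least $1/4$. Since $\Pb[\mathrm{Bin}(m,1/4)\ge m/8]\ge1/7$, their total probability reaches $m/(40N)$ with probability at least $1/7$. In that case, some probe hits one of them with probability at least $1-e^{-1/40}$. Condition on the slots of all fetched locks, and take the first such probe. It involves two locks, a key and at most two shares. They are all consistent with $\theta$ with probability at least $(1/2)^2(6/7)^3$, and then the candidate is the right one.

The attempt thus succeeds with an absolute constant probability. Its expected length is $O(\Lambda N/m)$, because $m\le N/m$. By Markov's inequality, a large enough constant in the cutoff preserves half of the success probability. Hence one of the $O(\Lambda)$ attempts succeeds with probability at least $1-\delta/3$.
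\end{proof}

\subsection{Random-Order Inputs}

\begin{lemma}\label{lem:ro}
Let $T=N$ and $S\le q/(300T)^2$. Every $S$-bit learner for the lock-and-key problem, proper or improper, has random-order regret at least $T/100$.
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly. Independently for each $s\in[T]$, draw a uniform type and a uniform item of that type consistent with $\theta$, with slot $s$ if it is a lock. It suffices to bound the expected regret on this random multiset. Fix the seed and the permutation. The argument is the same for every permutation, so assume that item $t$ arrives in round $t$.

We compare the real items with \emph{blank} ones. The blank item of round $t$ also has a uniform type. A blank lock is $(t,x_t,F)$ with $F$ uniform. A blank key is uniform subject to $G_s(x_s)=y_s$ for $s<t$ only. A blank share is uniform. Let $\widetilde M_t$ be the state after $t$ blank items. Then $\widetilde M_{t-1}$ depends on $\theta$ only through $\theta_{<t}=(x_s,y_s)_{s<t}$.

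\begin{claim}\label{cl:hybrid}
The total variation distance between $(\theta,M_t)$ and $(\theta,\widetilde M_t)$ is at most $t\sqrt{S/q}$.
\end{claim}
\begin{proof}
A real round is a Markov kernel on pairs of a secret and a state, so it does not increase the distance. By induction, it is enough to compare a real round with a blank round, both started from $(\theta,\widetilde M_{t-1})$. Condition on $\theta_{<t}$, on $\widetilde M_{t-1}$ and on the type. In each case below, the real item arises from the blank one by overwriting one entry of a uniform table that has at least $q$ entries. The position and the value are uniform and independent.
\begin{itemize}
\item For a lock, condition also on $x_t$. The position is $y_t$ and the value is $\sigma$.
\item For a share, the position is $\sigma$ and the value is $u$ or $v$. Each of $u$ and $v$, taken alone, is independent of $u+v$.
\item For a key, condition also on $G_s$ for $s<t$ and on $d_s=x_s-x_t$ for $s\ge t$. The table is $j\mapsto(G_s(j+d_s))_{s\ge t}$, the position is $x_t$, and the value is $(y_s)_{s\ge t}$.
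\end{itemize}
Given the position and the value, the rest of $\theta$ is independent of the table in both rounds. Lemma~\ref{lem:plant} therefore bounds the distance by $\sqrt{S/q}$.
\end{proof}

Suppose that the action of round $t$ is computed from $\widetilde M_{t-1}$ and evaluated on the real item. If that item is a lock, its $x_t$ and its table $F$ are uniform and independent of the action. So a skip has expected loss $1/32$, a secret at least $\frac14(1-1/q)$, and a password at least $\frac14\cdot\frac{15}{16}\cdot\frac18$. All three are at least $15/512$. By Claim~\ref{cl:hybrid}, the true expected loss of each round is at least $15/512-1/300$. The secret $\theta$ loses $8/512$ in each round, and $7/512-1/300>1/100$.
\end{proof}

Take $N=n=T$, $q=2^T$, $m=\lfloor\sqrt T\rfloor$ and $\delta=1/T$. The three lemmas give the separation.

\begin{theorem}\label{thm:sep}
For every large $T$ there is a full-feedback problem with $k=2^{\Theta(T^2)}$ actions such that:
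\begin{enumerate}
\item[(i)] a learner with $O(\log k)$ bits has regret $O(\sqrt T\log^2T)$ on every i.i.d.\ input;
\item[(ii)] every learner with at most $2^{T/2}$ bits has regret at least $T/100$ on some random-order input;
\item[(iii)] a learner with unlimited memory has regret $O(\sqrt{T\log T})$ on every input.
\end{enumerate}
\end{theorem}

An item has $O(qT\log q)$ bits. So the bound of Lemma~\ref{lem:ro} is within a factor $\mathrm{poly}(T,\log q)$ of the space needed to store the entire input, as \simulation does.

\section{A General Template: \restart}

We now show that no larger gap in the regret exponent is possible. Given a stochastic learner $\cA$ and a length $n$, \restart divides the horizon into blocks of $n$ rounds, the last of which may be shorter, and runs a fresh copy of $\cA$ in each. Its analysis rests on a comparison between the two ways of sampling.

\subsection{Sampling with and without Replacement}

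Let $P$ and $U$ be the laws of $n$ uniform draws $Z_1,\dots,Z_n$ from $[T]$, without and with replacement respectively.

\begin{theorem}\label{thm:compare}
Let $n\le T/2$. Suppose that an algorithm reads $Z_1,\dots,Z_n$ once and has at most $K$ states at each time. Every event $\cE$ determined by its final state satisfies
\[
P(\cE)^3\le\big(K(T+1)\big)^{n/T}\,U(\cE).
\]
\end{theorem}
\begin{proof}
By convexity of $x\mapsto x^3$ on $[0,1]$, we may fix the seed. Assume $P(\cE)>0$, and let $Q=P(\cdot\mid\cE)$ and $\Delta=\KL(Q\|P)=\ln(1/P(\cE))$. Let $M_t$ be the state at time $t$, let $A_t=\{Z_1,\dots,Z_t\}$, and let $u$ be the uniform law on $[T]$. For $0\le t<n$, define the following functions of $M_t$:
\[
q_t(z)=Q(Z_{t+1}=z\mid M_t),\qquad p_t(z)=Q(z\in A_t\mid M_t),\qquad \pi_t(z)=\frac{1-p_t(z)}{T-t}.
\]
All expectations and entropies below are under $Q$.

Let $Q'$ be the process that draws $Z_{t+1}$ from $q_t$, looking only at the current state. This is the standard passage to a memoryless rule \cite{DS66}. By induction, $M_t$ has the same law under $Q'$ and $Q$. Hence $Q'(\cE)=1$, and data processing gives
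\begin{equation}\label{eq:project}
\ln\frac1{U(\cE)}\le\KL(Q'\|U)=\sum_{t<n}\E\,\KL(q_t\|u).
\end{equation}
Write $\KL(q_t\|u)=\KL(q_t\|\pi_t)+\sum_zq_t(z)\ln\frac{\pi_t(z)}{u(z)}$. By the Donsker--Varadhan inequality, the last sum is at most $\KL(q_t\|\pi_t)+\ln(1+\chi^2(\pi_t\|u))$. Therefore
\begin{equation}\label{eq:split}
\KL(q_t\|u)\le2\,\KL(q_t\|\pi_t)+\frac{T}{(T-t)^2}\sum_z\Big(p_t(z)-\frac tT\Big)^2.
\end{equation}

Consider the first term. The laws $q_t$ and $\pi_t$ are the averages, given $M_t$, of the conditional laws of $Z_{t+1}$ given $Z_1,\dots,Z_t$ under $Q$ and under $P$. Joint convexity and the chain rule give $\sum_t\E\,\KL(q_t\|\pi_t)\le\Delta$.

The second term vanishes for $t=0$. For $t\ge1$, let $h$ be the binary entropy function. Since $Q\le e^\Delta P$,
\[
H(A_t\mid M_t)\ge\ln\binom Tt-\Delta-\ln K\ge T\,h(t/T)-\Delta-\ln\big(K(T+1)\big).
\]
On the other hand, $h''\le-4$ and $\sum_zp_t(z)=t$, so
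\[
H(A_t\mid M_t)\le\E\sum_zh(p_t(z))\le T\,h(t/T)-2\,\E\sum_z\Big(p_t(z)-\frac tT\Big)^2 .
\]
The expected sum of squares is thus at most $\frac12\big(\Delta+\ln(K(T+1))\big)$. Finally, $\sum_{t<n}T/(T-t)^2\le n/(T-n)\le2n/T$. Substituting into \eqref{eq:project} and \eqref{eq:split},
\[
\ln\frac1{U(\cE)}\le2\Delta+\frac nT\Big(\Delta+\ln\big(K(T+1)\big)\Big)\le3\Delta+\frac nT\ln\big(K(T+1)\big).\qedhere
\]
\end{proof}

\subsection{Regret in Random Order}

\begin{theorem}\label{thm:restart}
Consider any problem, with any feedback. Let $n\le T/2$, and let $\cA$ be an $S$-bit learner, proper or improper, that is $(n,R,\delta)$-reliable with
\[
\delta\le T^{-5}\exp\big(-n\min\{S,n\}/T\big).
\]
Then \restart uses $S$ bits and has random-order regret at most $\lceil T/n\rceil(R+2)$.
\end{theorem}
\begin{proof}
Fix the multiset, its best action $a^\star$, and a block. The items of the block are a sample without replacement. For the analysis, add to $\cA$ a counter that accumulates $\lceil T(\ell(a_t,z_t)-\ell(a^\star,z_t))\rceil$. The combined algorithm has at most $2^S(T^2+1)$ states. Let $\cE$ be the event that the counter ends above $T(R+1)$.

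On $\cE$, the regret of the block against $a^\star$ exceeds $R$. Reliability, applied to the uniform distribution on the multiset, gives $U(\cE)\le\delta$. If $S\le n$, Theorem~\ref{thm:compare} gives
\[
P(\cE)^3\le2^{Sn/T}\,T^2\,\delta\le T^{-3}.
\]
If $S>n$, we use $P\le\prod_{i<n}(1-i/T)^{-1}U\le e^{n^2/T}U$. In both cases $P(\cE)\le1/T$. Outside $\cE$ the regret of the block is at most $R+1$, so its expectation is at most $R+2$. Summing over the blocks concludes the proof.
\end{proof}

Say that a problem has \emph{stochastic exponent $\alpha$ with $S$ bits} if for each $n\le T$ it has an $S$-bit learner that is $(n,\tO(n^\alpha),T^{-7})$-reliable.

\begin{corollary}\label{cor:price}
Fix $\alpha\in[1/2,1)$, and let $T$ be large.
\begin{enumerate}
\item[(i)] Every problem with stochastic exponent $\alpha$ with $S\ge2$ bits has an $S$-bit learner with random-order regret $\tO\big(T^\alpha\min\{S,\sqrt T\}^{1-\alpha}\big)$.
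\item[(ii)] There is a full-feedback problem, without auxiliary actions, that has stochastic exponent $\alpha$ with $\tO(T)$ bits and on which every learner with $\mathrm{poly}(T)$ bits has random-order regret $\Omega(T^{(1+\alpha)/2})$.
\item[(iii)] For each integer $1\le m\le\sqrt T$ there is a full-feedback problem, with auxiliary actions, that has stochastic exponent $\alpha$ with $\tO(m)$ bits and on which every learner with $\mathrm{poly}(T)$ bits has random-order regret $\Omega(T^\alpha m^{1-\alpha})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:restart} with $n=\lfloor T/\min\{S,\sqrt T\}\rfloor$, so that $n\min\{S,n\}\le T$.

For (ii) and (iii), take the lock-and-key problem with $N=T$ and $q=2^{\lceil\log_2^2T\rceil}$, and set $m=\lfloor\sqrt T\rfloor$ in (ii). Multiply all losses by $\gamma=(T/m)^{\alpha-1}$. Since $\gamma\min\{n,T/m\}\le n^\alpha$ and $\gamma\sqrt n\le n^\alpha$, Lemma~\ref{lem:iid} gives the stochastic exponent. Since $q$ is superpolynomial in $T$, Lemma~\ref{lem:ro} gives regret at least $\gamma T/100$.
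\end{proof}

\section{Short Records in the Random-Order Input Model}
\label{sec:short}

In this section an algorithm can store polynomially many items, but it does not know which ones it will need. Let $c=1/5000$, and let $r$ be an integer with $100\le r\le T^c$. Set
\[
L=4\lceil T^{1/1000}\rceil,\qquad W=L^8,\qquad D=4r^2L,\qquad E=WLD .
\]
Then $r\le L^{1/5}$, and $E\le L^{11}$ for large $T$. Let $\G$ be the group of bit strings of length $\lceil3\log_2T\rceil$ under bitwise addition modulo $2$. A \emph{record} is an element of $\G^5$.

\paragraph{The Corrupted-Edge Problem} A hidden graph has layers $0,\dots,L$ of $W$ vertices each, and a source in layer $0$. Each vertex $w$ has a \emph{label} $(\nu(w),\phi(w))\in\G^2$, made of a \emph{name} and a \emph{potential}. The label of the source is $(0,0)$, and the other labels are independent and uniform.

There are $E$ independent edges. An edge $e$ has a uniform layer $j\in\{0,\dots,L-1\}$, a uniform tail $u$ in layer $j$, a uniform head $v$ in layer $j+1$, and a uniform \emph{tag} $g_e$ and \emph{payload} $p_e$ in $\G$. If $j<L/2$, the edge is \emph{corruptible}, and it is \emph{corrupted} with probability $1/L$. Let $\xi_e$ be the indicator that $e$ is corrupted. The record of $e$ is
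\[
\big(\nu(u),\ \nu(v),\ \phi(u)+\phi(v)+\xi_eg_e,\ g_e,\ p_e\big),
\]
where the term $\phi(v)$ is omitted if $v$ is in layer $L$. We call the third field the \emph{weight}. The data set consists of these $E$ records and $T-E$ independent uniform records, called \emph{decoys}. The task is to output the record of a corrupted edge.

\begin{theorem}\label{thm:short}
For large $T$, the following hold, with probability taken over the data set and the stream.
\begin{enumerate}
\item[(i)] An algorithm with $O(r\log T)$ bits that draws at most $100T/r$ records with replacement succeeds with probability at least $0.9$.
\item[(ii)] Every algorithm with at most $T^{2c}$ bits that reads all $T$ records once in random order succeeds with probability $o(1)$.
\end{enumerate}
\end{theorem}

For constant $r$, this is the exponential gap stated in the introduction. For larger $r$, it shows that $S$ bits can exploit $\tO(T/S)$ samples with replacement in a way that random order cannot reproduce with comparable memory. So the threshold $T/S$ of the switching lemma is a barrier for every simulation, whether black-box or not.

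\subsection{Sampling with Replacement}

\begin{proof}[Proof of Theorem~\ref{thm:short}(i)]
Within the first $\lfloor50T/r\rfloor$ samples, the algorithm performs $r$ walks of $L$ steps from the source. In each step it waits for a record whose first field is the current name, adds the weight to a running sum, and moves to the second field. It stores the $r$ sums. It then outputs the first of the next $\lfloor50T/r\rfloor$ samples whose tag is a stored sum.

With probability $1-o(1)$, the vertex names and the first fields of the decoys are all distinct, and every vertex outside layer $L$ has at least $D/2$ outgoing edges. We may therefore analyze walks that follow uniform outgoing edges. Such walks are independent of the tags and of the corruptions. They take at most $rL\cdot2T/D=T/(2r)$ samples in expectation, so they overrun with probability at most $0.01+o(1)$.

Given the tails of all edges, the heads are independent and uniform in their layers. Hence the walks are edge-disjoint except with probability $O(r^2/D+r^2L/W)=o(1)$. The potentials cancel along a walk, so its sum is the sum of the tags of its corrupted edges. A walk has exactly one corrupted edge with probability $\frac12(1-1/L)^{L/2-1}\ge\frac14$. By a Chernoff bound, at least $r/8$ walks have exactly one, except with probability $e^{-r/32}<0.05$. The second phase misses all of these records with probability at most $e^{-6}$. Any other match between a sum and a tag has total probability at most $rT/|\G|=o(1)$.
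\end{proof}

\subsection{Random Order}

We prove Theorem~\ref{thm:short}(ii) for deterministic algorithms with $S=\lfloor\sqrt L\rfloor\ge T^{2c}$ bits.

Cut the stream into blocks of lengths between $\lceil\sqrt T\rceil$ and $2\lceil\sqrt T\rceil$. With probability $1-o(1)$, the edges fall in distinct blocks. Condition on such an assignment of edges to blocks, and number the edges $1,\dots,E$ in order of arrival. The position of each edge inside its block is still uniform.

Suppose that the block of edge $i$ starts in state $\mu$ and that the record of the edge is $z$. Let $K_i(\mu,z)$ be the law of the state at the start of the block of edge $i+1$, or at the end of the stream if $i=E$. This law is taken over the decoys and the position of the edge. Let $K_i(\mu,\bot)$ be its average over a uniform $z$, and let $d_{i,\mu}(z)$ be the total variation distance between the two. By Lemma~\ref{lem:plant}, for uniform $z$,
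\begin{equation}\label{eq:invisible}
\E\,d_{i,\mu}(z)\le\sqrt{S/\sqrt T}\le T^{-1/5}.
\end{equation}

The label $(\nu,\phi)$ of one endpoint fixes part of the record of an edge, in one of three \emph{patterns}. The pattern is $(*,\nu,*,*,*)$ for the head, $(\nu,*,\phi,*,*)$ for a tail in layer $L-1$, and $(\nu,*,*,*,*)$ for any other tail. A label is \emph{watched} at $(i,\mu)$ in a pattern if the average of $d_{i,\mu}$ over the matching records exceeds $T^{-1/10}$. By \eqref{eq:invisible} and Markov's inequality, a uniform label is watched at $(i,\mu)$ in some pattern with probability at most $\rho=3T^{-1/10}$.

\paragraph{The Ideal Run} The ideal run starts from the state at the beginning of the block of edge $1$. It maintains a set of \emph{visited} vertices, which initially contains only the source. In state $\mu$, it processes edge $i$, with record $z_i$, as follows.
\begin{itemize}
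\item If both endpoints are visited, the run \emph{aborts}.
\item If exactly one endpoint is visited, and its label is watched at $(i,\mu)$ in the pattern of that endpoint, the edge is \emph{delivered from} that endpoint. The next state is drawn from $K_i(\mu,z_i)$, and the other endpoint becomes visited.
\item Otherwise, the next state is drawn from $K_i(\mu,\bot)$.
\end{itemize}
The initial state and each draw are generated from their own independent \emph{coin}. The delivered edges form a tree rooted at the source. Along any path away from the root, edges appear in order of arrival.

\begin{claim}\label{cl:ideal}
The real and ideal runs can be coupled on the same edges and labels so that, with probability $1-o(1)$, the ideal run does not abort and the final states agree.
\end{claim}
\begin{proof}
The ideal run reads only visited labels and delivered records. Condition on the graph, the corruptions, and everything the run has read before edge $i$. The unvisited labels are still uniform, and so are the tag and payload of edge $i$. Thus $z_i$ is uniform if no endpoint is visited, and it is uniform in the corresponding pattern if exactly one is. If the edge is not delivered, the conditional expectation of $d_{i,\mu}(z_i)$ is therefore at most $T^{-1/10}$. Couple each step optimally, given all the edges and labels. The runs then disagree before an abort with probability at most $ET^{-1/10}=o(1)$.

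It remains to bound the probability of an abort. There are at most $L^{11}$ vertices. By a union bound, the probability that $S+1$ non-source vertices have watched labels at some pair $(i,\mu)$ is at most $E\,2^S(L^{11}\rho)^{S+1}=o(1)$. Fix labels for which this does not happen. The endpoints of edge $i$ are independent of the run so far, and they include a given vertex with probability at most $2/(WL)$. So the expected number of deliveries is at most $2(S+1)D=O(L^2)$, and with probability $1-o(1)$ at most $L^3$ vertices are visited. While this holds, an edge has two visited endpoints with probability at most $L^6/(W^2L)$. The sum over all edges is $D/L^2=o(1)$.
\end{proof}

\paragraph{Corrupting an Edge after the Fact} Divide the edges into $256r^2$ \emph{windows} of $WL^2/64$ consecutive edges. Call the graph \emph{slow} if no window contains $L/4$ edges that form an undirected path in order of arrival. The expected number of such paths is at most
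\[
256r^2\cdot L^{11}\binom{WL^2/64}{L/4}\Big(\frac2{WL}\Big)^{L/4}\le256r^2L^{11}\,2^{-L/4}=o(1).
\]

An \emph{outcome} $\omega$ lists the graph, labels, tags, payloads, corruptions and coins. It determines the ideal run. Fix an edge $e$, and let $b$ be the last edge of its window. Let $\Omega_e$ be the set of outcomes in which the graph is slow, $e$ is corruptible and delivered, and the run has not aborted by the end of step $b$. For $\omega\in\Omega_e$, define $\omega^e$ by flipping $\xi_e$ and adding $g_e$ to the potential of every vertex below $e$ in the tree at step $b$.

\begin{claim}\label{cl:flip}
The ideal runs on $\omega$ and $\omega^e$ agree up to step $b$. Hence $\omega\mapsto\omega^e$ is an involution of $\Omega_e$.
\end{claim}
\begin{proof}
The endpoints of $e$ lie in layers at most $L/2$. Since the graph is slow, the shifted vertices lie in layers at most $3L/4$. Delivery depends on potentials only in layer $L-1$, so the shift does not affect it. A tree edge other than $e$ has both endpoints shifted or neither. The edge $e$ has exactly one endpoint shifted, which cancels the flip of $\xi_e$. So all delivered records are unchanged, and the claim follows by induction on the steps.
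\end{proof}

Call $e$ \emph{recoverable} in $\omega$ if $\omega\in\Omega_e$, $\xi_e=0$, and the run on $\omega^e$ never aborts and outputs a record with payload $p_e$. Given the coins, the involution multiplies the probability of an outcome with $\xi_e=0$ by $1/(L-1)$. Therefore
\begin{equation}\label{eq:recover}
\Pb\big[\Omega_e,\ \xi_e=1,\ \text{no abort, output payload }p_e\big]=\frac{\Pb[e\text{ is recoverable}]}{L-1}.
\end{equation}

\begin{claim}\label{cl:count}
A given window has $S$ or more recoverable edges with probability at most $1/T$.
\end{claim}
\begin{proof}
Let $b$ be the last edge of the window. Fix the graph, the tags, the corruptions, the coins, and the payloads of the edges after $b$. The remaining variables are the non-source labels and the other payloads. They are independent and uniform.

Suppose that the distinct edges $e_1,\dots,e_S$ of the window are recoverable. By Claim~\ref{cl:flip}, the runs on $\omega^{e_1},\dots,\omega^{e_S}$ have the same state $\mu$ and the same tree after step $b$. Go through their continuations after step $b$, one after the other. Call a non-source vertex of the common tree \emph{recalled} when one of the continuations delivers an edge from it. Let $w_1,\dots,w_h$ be the recalled vertices, in order of first recall. The \emph{certificate} consists of:
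\begin{itemize}
\item the state $\mu$, the edges $e_j$ and the vertices $w_a$;
\item for each $w_a$, the continuation and the step of its first recall;
\item for each $e_j$ and each $w_a$, the nearest of $e_1,\dots,e_S$ strictly above it in the tree, if there is one.
\end{itemize}
The last item determines which $w_a$ are shifted in which continuation. For a given $h$, there are at most $2^SL^{12S}L^{24h}$ certificates.

Any certificate defines a \emph{replay}, which reads the remaining variables as it needs them. For $j=1,\dots,S$, it simulates steps $b+1,\dots,E$ from state $\mu$. It treats as visited the source, the vertices $w_a$ recalled so far, and the vertices newly reached in continuation $j$. It adds $g_{e_j}$ to the potential of each $w_a$ below $e_j$. It also makes two kinds of checks.
\begin{itemize}
\item At the first recall of $w_a$, it checks that the label of $w_a$ is still unread and that, after any shift, this label is watched at the current step and state.
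\item At the end of continuation $j$, it checks that the output payload is $p_{e_j}$.
\end{itemize}
The replay \emph{passes} if it makes all $h+S$ checks and they all succeed. The payloads $p_{e_j}$ are read nowhere else. So each successful check places an unread uniform variable in a set determined beforehand, and a fixed certificate passes with probability at most $\rho^h|\G|^{-S}$.

We verify that the true certificate passes. Every vertex that the replay treats as visited is visited in the true continuation. Every true delivery is from a vertex that the replay treats as visited. No edge has two visited endpoints, because the continuation does not abort. So the replay makes exactly the true deliveries. Moreover, the vertices newly reached in any continuation lie outside the common tree, so the label of $w_a$ is unread until its first recall.

Since $L^{24}\rho\le1/2$ and $|\G|\ge T^3$, the probability that some certificate passes is at most
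\[
\sum_{h\ge0}2^SL^{12S}L^{24h}\rho^h|\G|^{-S}\le2\,(2L^{12}/T^3)^S\le1/T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(ii)]
By Claim~\ref{cl:ideal}, up to an event of probability $o(1)$, success implies that the graph is slow and that the ideal run, without aborting, outputs the payload of a corrupted edge. The run never reads the payloads of undelivered edges, so it outputs one of them with probability at most $E/|\G|=o(1)$. For delivered edges, sum \eqref{eq:recover} over $e$. By Claim~\ref{cl:count}, each window has at most $S+1$ recoverable edges in expectation. The success probability is thus at most
\[
o(1)+\frac{256r^2(S+1)}{L-1}=o(1)+O(L^{-1/10}).\qedhere
\]
\end{proof}

\section{Conclusion and Further Directions}

Repeated samples let a learner revisit data that it did not store, and a shuffled input offers no such chance. We have shown that this separates the random-order model from the stochastic one exponentially in memory, and we have determined the worst-case loss in the regret exponent. Two questions remain open. For proper learners, we prove that \restart is optimal only for near-linear memory and above, so the dependence on smaller $S$ is not settled. Our separation with short records concerns a search problem, and we do not know whether it has an analogue for regret against all distributions.

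\appendix
\section{Planting an Entry in a Random Table}

The following is the standard information-theoretic form of the lower bound for the index problem \cite{Abl96}.

\begin{lemma}\label{lem:plant}
Let $X=(X_1,\dots,X_q)$ have uniform entries in a finite set, let $J$ be a uniform position, and let $Y$ be a uniform value, all independent. Let $X'$ be $X$ with its $J$-th entry replaced by $Y$. For every map $g$ with at most $2^S$ values, possibly randomized, the total variation distance between $(J,Y,g(X'))$ and $(J,Y,g(X))$ is at most $\sqrt{S/q}$.
\end{lemma}
\begin{proof}
The first triple has the law of $(J,X_J,g(X))$. Its relative entropy to the second is $\frac1q\sum_jI(X_j;g(X))$. Since the entries are independent, this is at most $I(X;g(X))/q\le S\ln2/q$. Pinsker's inequality concludes the proof.
\end{proof}

\end{document}
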